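\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\coe}{coe}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Limits of Weight Design for Linear Consensus\\ on Switching Rooted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Suppose that the communication graph of $n$ agents switches arbitrarily among rooted graphs, and that a designer assigns to each graph a compatible update matrix with row sums one. The weights may be negative and may depend on the entire current graph and on the names of the agents, but not on time or on earlier graphs. It is shown that, with one state per agent, every such design has worst-case convergence rate at least $1-12n2^{-n/6}$. Consequently, for every submultiplicative consensus seminorm there is a directed tree on which no choice of weights contracts by more than an exponentially small amount. Next, it is shown that moderate memory does not give polynomial convergence. There is an absolute constant $c>0$ such that, for large $n$, every design with at most $n^c$ states per agent, all required to reach consensus from every initial condition, has time constant or overshoot at least $\exp(n^c)$. Finally, it is shown that $n$ states per agent suffice for convergence in time $O(n^3\log n)$.
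\end{abstract}

\section{INTRODUCTION}

Agents which repeatedly average their own values with those of their neighbors reach a consensus whenever each communication graph is rooted and the weights are bounded away from zero~\cite{CMA1}. The general bounds on the time this takes are exponential in the number $n$ of agents~\cite{CMA2,CFN1}. Ofir, Liu, Morse and Anderson~\cite{OLMA} study rate bounds obtained from a seminorm in which every update is a contraction, and leave open whether one seminorm can serve for all stochastic matrices with positive diagonals and rooted graphs. Ofir and Morse~\cite{OM} have since shown that it cannot.

A designer, however, needs only one good matrix for each graph. Moreover, the theory of~\cite{OLMA} applies to all real matrices with row sums one, so the designer may use negative weights, and may give each agent several states. The question is then whether there is a seminorm in which every rooted graph supports \emph{some} strong contraction. More generally, can a linear iteration be designed to reach consensus in polynomial time under arbitrary switching among rooted graphs?

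There are reasons to expect that it can. For a fixed graph, optimized weights can be much faster than the standard ones~\cite{XB}. For switching undirected graphs, the equal-neighbor rule can take exponential time~\cite{AKL,OT1}, while suitable doubly stochastic weights take polynomial time~\cite{NOOT}. The same remedy works for strongly connected graphs, as recalled in Section~\ref{sec:scope}. For rooted graphs, the nonlinear amortized midpoint algorithm takes linear time, using three real variables and a round counter~\cite{CFN2}. The exponential examples in~\cite{CFN1,AKL,OT1} concern particular weights. The closest lower bound known to us which covers all weights is that of Olshevsky and Tsitsiklis~\cite{OT2}. They show that every smooth averaging rule with one state per agent needs time $\Omega(n^2)$ on a line graph, even if the rule depends on the whole graph, and they ask how much can be gained from additional states.

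This paper shows that for rooted graphs no time-invariant linear design achieves polynomial time, unless the number of states per agent grows as a power of $n$. We begin with one state per agent and prove that every design needs exponential time. If the graphs have depth at most $h$, the optimal time is $(2n/h)^{\Theta(h)}$, up to factors polynomial in $n$. We then allow up to $n^c$ states per agent, which includes momentum and other local filters, and require all states to agree from every initial condition. For a convergence time which accounts for both decay and overshoot, we prove the lower bound $n^{ch}$ when $n$ is large and $h$ lies between an absolute constant and $n^c$. In this range memory can improve only the constant in the exponent. Finally, we extend the lower bounds to differentiable nonlinear rules, and give a design with $n$ states per agent which converges in polynomial time.

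\section{Consensus protocols}\label{sec:protocols}

All graphs are directed and have vertex set $\mathbf n=\{1,\dots,n\}$, where $n\ge2$. An arc $(v,u)$ means that agent $u$ can read the state of agent $v$. A graph is \emph{rooted with depth at most $h$} if some vertex reaches every vertex along a path with at most $h$ arcs. We write $\G(n,h)$ for the set of such graphs and $\G(n)$ for the set of all rooted graphs. By a \emph{tree} we mean a directed spanning tree. In a tree each agent other than the root reads one other agent, its \emph{parent}.

A \emph{protocol of order $k$} on a set of graphs assigns to each graph $G$ in the set a matrix $M(G)\in\R^{nk\times nk}$ with $M(G)\one=\one$, whose $k\times k$ block in position $(u,v)$ is zero unless $u=v$ or $(v,u)$ is an arc of $G$. Here $\one$ is the all-ones vector. Agent $u$ holds $x_u\in\R^k$, and
\[
x(t)=M(G_t)x(t-1).
\]
Nothing else is assumed about the map $G\mapsto M(G)$.

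A \emph{consensus seminorm} is a seminorm on the square matrices with equal row sums which vanishes exactly on the matrices with identical rows. We use two facts from~\cite{OLMA}. First, any two consensus seminorms in the same dimension are within constant factors of each other. Second, the coefficient of ergodicity
\[
\coe(M)=\tfrac12\max_{i,j}\sum_l|m_{il}-m_{jl}|
\]
is the submultiplicative consensus seminorm induced by the vector seminorm $|x|_\infty=\frac12(\max_ix_i-\min_ix_i)$. Unless it carries a subscript, $\|\cdot\|$ denotes the maximum norm of a vector or the matrix norm it induces.

For a given protocol, let $c_t$ be the maximum of $\coe(M(G_t)\cdots M(G_1))$ over all sequences of admissible graphs. The \emph{rate} of the protocol is $\rho=\lim_{t\to\infty}c_t^{1/t}$. Its \emph{convergence time} is the least $\tau\ge1$ such that
\begin{equation}\label{eq:tau}
c_t\le\tau e^{-t/\tau},\qquad t\ge1,
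\end{equation}
and is infinite if there is no such number. Thus any bound $c_t\le Ae^{-t/T}$ implies $\tau\le\max\{1,A,T\}$. Since $\rho\le e^{-1/\tau}$, every protocol with finite $\tau$ satisfies
\begin{equation}\label{eq:rhotau}
1-\rho\ge 1/(2\tau).
\end{equation}
If all matrices of a protocol have value at most $\lambda$ in some submultiplicative consensus seminorm, then $\rho\le\lambda$ by the equivalence of consensus seminorms.

The lower bounds use only trees. If $v$ is the parent of $u$ in a tree $T$, then block $u$ of $(I-M(T))x$ has the form
\begin{equation}\label{eq:PQ}
P_u(T)x_u-Q_u(T)x_v,\qquad P_u(T)\one=Q_u(T)\one.
\end{equation}
The same holds at the root with $Q_u(T)=0$. Given trees $T_j$, call a set $C$ of agents \emph{closed} if it contains every parent, in every $T_j$, of each of its members. The matrices $M(T_j)$ then act on the states of the agents in $C$ alone.

\begin{lemma}\label{lem:mix}
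Let $C$ be closed for the admissible trees $T_j$, let $\lambda_j\ge0$ have sum $\Lambda>0$, and let $L$ be the restriction of $\sum_j\lambda_j(I-M(T_j))$ to $C$. Apart from one copy of the eigenvalue $1$, all eigenvalues of $I-L/\Lambda$ have modulus at most $\rho$. If $\tau$ is finite, then for all $x=(x_u)_{u\in C}$,
\begin{equation}\label{eq:mix}
\Lambda|x|_\infty\le2\tau^2\|Lx\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=I-L/\Lambda$. Then $S^t$ is a convex combination of restrictions to $C$ of products of $t$ protocol matrices, so $\coe(S^t)\le c_t$. This proves the first claim. For the second, note that $x=S^tx+\sum_{i<t}S^iLx/\Lambda$. Take seminorms, let $t\to\infty$, and use $\sum_{i\ge0}\tau e^{-i/\tau}\le\tau(\tau+1)\le2\tau^2$.
\end{proof}

We shall therefore look for a combination of trees which has an approximate equilibrium far from consensus. All trees in the combination will have the same shape. A \emph{broom} is a directed path of $\ell$ vertices, called its \emph{handle}, together with $B$ leaves whose parent is the last vertex of the handle. A \emph{broom tree} consists of a root and $N$ disjoint brooms, each beginning at a child of the root. Any remaining agents are children of the root. Its depth is $\ell+1$.

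\section{Protocols with one state per agent}\label{sec:scalar}

The idea of the first lower bound is to maintain two groups of agents with different values. In each tree, the value of one group reaches the other along one handle. On all other handles the tree undoes the progress made by other trees. Since the handles look alike, the protocol cannot systematically favor the useful one. The resulting trap resembles those of~\cite{AKL,OT1}, but here it has to be built for arbitrary weights.

\begin{theorem}\label{thm:scalar}
Let $w\ge2$ and $\ell\ge1$ be integers, and let $n\ge1+(w+1)(w\ell+1)$. Every protocol of order one on $\G(n,\ell+1)$ satisfies
\begin{equation}\label{eq:scalar}
\rho\ge1-4nw^{-\ell}.
\end{equation}
In particular, for all $n\ge2$, every protocol of order one on $\G(n)$ satisfies $\rho\ge1-12n2^{-n/6}$.
\end{theorem}

\begin{proof}
We may assume that $\rho<1$. For a tree $T$, let $a_u(T)$ be the weight which a nonroot agent $u$ gives its parent. After reordering, $M(T)$ is triangular with diagonal entries $1$ and $1-a_u(T)$. Lemma~\ref{lem:mix} therefore gives
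\[
0<a_u(T)<2.
\]

Let $J_0,J_1$ be disjoint index sets of size $w$, called the two \emph{sides}. Choose distinct agents $r_0$, $r_1$ and $y_{i,t}$, where $i\in J_0\cup J_1$ and $1\le t\le\ell$, and let $C$ be the set of these agents. For $j\in J_s$, form a broom tree $T_j$ with root $r_s$, $N=w+1$ and $B=1+(w-1)\ell$. One handle is $y_{j,1},\dots,y_{j,\ell}$, and its leaves are $r_{1-s}$ and the agents $y_{i,t}$ with $i\in J_s\setminus\{j\}$. The other handles are the reversed lists $y_{i,\ell},\dots,y_{i,1}$ with $i\in J_{1-s}$, and their leaves are agents outside $C$. The bound on $n$ makes this possible, and $C$ is closed.

When $i=j$, or $i$ and $j$ are on opposite sides, put $A(j,i)=\sum_t\ln a_{y_{i,t}}(T_j)$. For $i\in J_s$ put
\[
b_i=\frac1w\sum_{j\in J_{1-s}}A(j,i)-A(i,i).
\]
Rename the agents in this construction by a uniformly random permutation. Each pair consisting of a tree $T_j$ and one of its handles is then uniformly distributed over all pairs of a broom tree and a handle. Hence all $A(j,i)$ have the same mean, and each $b_i$ has mean zero. Fix a naming for which the average $\bar b$ of the $b_i$ is nonnegative.

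Let $\bar b_s$ be the average of $b_i$ over $J_s$, and set $\mu_i=b_i-\bar b_s/2$ for $i\in J_s$. Then
\begin{equation}\label{eq:balance}
b_i+\frac1w\sum_{j\in J_{1-s}}\mu_j-\mu_i=\bar b\ge0.
\end{equation}
Take $\lambda_j$ proportional to $e^{\mu_j/\ell}$, with sum one. Fix $i\in J_s$, and let $\alpha_t$, $\beta_t$ and $\gamma_t$ be the sums of $\lambda_ja_{y_{i,t}}(T_j)$ over $j=i$, over $j\in J_{1-s}$, and over $j\in J_s\setminus\{i\}$, respectively. Applying the arithmetic-geometric mean inequality to each $\beta_t$ and using~\eqref{eq:balance} gives
\[
\prod_{t=1}^{\ell}\frac{\beta_t}{\alpha_t}\ge w^\ell e^{\bar b}\ge w^\ell.
\]
Starting from $\xi_{i,\ell+1}=0$ and $\xi_{i,\ell}>0$, solve
\begin{equation}\label{eq:harm}
\alpha_t(\xi_{i,t-1}-\xi_{i,t})=\beta_t(\xi_{i,t}-\xi_{i,t+1})+\gamma_t\xi_{i,t}
\end{equation}
for $t=\ell,\dots,1$, and rescale so that $\xi_{i,0}=1$. All successive differences are positive, and the difference on the left of~\eqref{eq:harm} is at least $\beta_t/\alpha_t$ times the one on the right. Thus $0<\xi_{i,\ell}\le w^{-\ell}$.

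Define $x$ on $C$ by $x_{r_s}=s$ and
\[
x_{y_{i,t}}=1-s+(2s-1)\xi_{i,t},\qquad i\in J_s,
\]
and let $L$ be as in Lemma~\ref{lem:mix}. By~\eqref{eq:harm}, the only terms of $(Lx)_u$ which do not cancel are $\pm\lambda_ja_u(T_j)\xi_{j,\ell}$, one for each tree $T_j$ in which $u$ is a leaf. Hence
\begin{equation}\label{eq:res}
\|Lx\|\le2w^{-\ell}.
\end{equation}

To pass from~\eqref{eq:res} to eigenvalues we use a trace argument of Seneta~\cite{Sen}. By Lemma~\ref{lem:mix}, zero is a simple eigenvalue of $L$, and the others have modulus at least $1-\rho$. Let $\pi L=0$ and $\pi\one=1$, and put
\[
Z=\lim_{\eta\downarrow0}\big((\eta I+L)^{-1}-\one\pi/\eta\big).
\]
Then $ZL=I-\one\pi$, $Z\one=0$, and $\tr Z\le n/(1-\rho)$. The matrix $L$ has zero row sums and nonpositive off-diagonal entries. Hence column $v$ of $(\eta I+L)^{-1}$ is a nonzero nonnegative vector $f$, and $(\eta I+L)f$ is positive wherever $f$ is largest. The largest entry of $f$ is therefore $f_v$, and so $Z_{vv}\ge Z_{uv}$ for all $u,v$. It follows that
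\begin{align*}
1&=x_{r_1}-x_{r_0}=\sum_v(Z_{r_1v}-Z_{r_0v})(Lx)_v\\
&\le\|Lx\|\sum_v(2Z_{vv}-Z_{r_1v}-Z_{r_0v})=2\|Lx\|\tr Z.
\end{align*}
Together with~\eqref{eq:res}, this proves~\eqref{eq:scalar}. For the last claim take $w=2$ and $\ell=\lfloor(n-4)/6\rfloor$ if $n\ge10$. For smaller $n$ the claim is trivial.
\end{proof}

\begin{corollary}\label{cor:seminorm}
For every submultiplicative consensus seminorm $|\cdot|$ on $n\times n$ matrices, there is a tree $T$ such that
\[
|M|\ge1-12n2^{-n/6}
\]
for every real matrix $M$ with row sums one whose nonzero off-diagonal entries correspond to arcs of $T$.
\end{corollary}

\begin{proof}
Otherwise, assign to each rooted graph a matrix of smaller seminorm supported on one of its spanning trees. There are finitely many graphs, so this protocol has $\rho<1-12n2^{-n/6}$, contrary to Theorem~\ref{thm:scalar}.
\end{proof}

The next result shows that the dependence on $n$ and on the depth in Theorem~\ref{thm:scalar} has the right form.

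\begin{proposition}\label{prop:upper}
For $1\le h<n$ there is a protocol of order one on $\G(n,h)$, consisting of stochastic matrices, with $\tau\le4n(8n/h)^{2h}$.
\end{proposition}

\begin{proof}
Choose in each graph a spanning tree of depth at most $h$, and let each nonroot agent give weight $\alpha=h/(2n)$ to its parent and $1-\alpha$ to itself. Row $u$ of a product of such matrices is the distribution of a walker who starts at $u$, sees the trees in reverse order, and at each step either stays or moves to the parent.

Let $D_t(v)$ be the least number of moves with which the walker can be at $v$ after $t$ steps, truncated at $2h+1$. These numbers do not increase with $t$, and $D_t(u)=0$. If $v'$ is the parent of $v$ at step $t+1$, then
\[
D_t(v')-D_{t+1}(v')\ge D_t(v')-D_t(v)-1.
\]
Suppose that the root $r$ at this step has $D_t(r)=2h+1$. Summing along the path from $u$ to $r$ shows that $\sum_vD_t(v)$ drops by at least $h+1$. This can happen at fewer than $2n$ steps.

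Thus, for any two starting points and any $4n$ steps, there is a vertex at which both walkers can finish using at most $2h$ moves. Each does so with probability at least
\[
\alpha^{2h}(1-\alpha)^{4n}\ge p:=(h/(8n))^{2h},
\]
because $1-\alpha\ge4^{-\alpha}$. Hence $c_{4n}\le1-p$ and $c_t\le e\cdot e^{-pt/(4n)}$, which gives $\tau\le4n/p$.
\end{proof}

For $2\le h\le n/8$, Theorem~\ref{thm:scalar} applies with $\ell=h-1$ and $w=\lfloor\sqrt{n/(2h)}\rfloor$. For larger $h$ it applies with $w=2$ and $\ell$ proportional to $n$. So, up to factors polynomial in $n$, the least convergence time of a protocol of order one on $\G(n,h)$ is $(2n/h)^{\Theta(h)}$.

\section{Protocols with memory}\label{sec:memory}

The preceding argument does not extend to $k\ge2$. A protocol can use different states in different trees, and matrix weights can cancel. Nevertheless, the following is true.

\begin{theorem}\label{thm:memory}
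There are absolute constants $c>0$, $h_0$ and $n_0$ with the following property. If $n\ge n_0$, $k\le n^c$ and $h_0\le h\le n^c$, then every protocol of order $k$ on $\G(n,h)$ satisfies
\[
\tau\ge n^{ch}.
\]
In particular, for $n\ge n_0$ every protocol of order at most $n^c$ on $\G(n)$ satisfies $\tau\ge\exp(n^c)$.
\end{theorem}

The proof uses many random trees, each with its useful handle hidden among many others. The matrix weights along this handle are shown to be nearly independent of which agents read its output. This lets us use the stability of the protocol itself to bound the gain along the handle. The gain is a rational function of the coefficient given to the tree, and a zero of high order at the origin then forces it to be small. No attempt is made to optimize constants.

Throughout this section $q$ is a sufficiently large integer, and
\begin{equation}\label{eq:range}
k\le q,\quad \ell\le q,\quad n\ge q^{3000},
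\end{equation}
where $\ell$ is a positive multiple of $100$. We will prove that every protocol of order $k$ on $\G(n,\ell+1)$ satisfies
\begin{equation}\label{eq:goal}
\tau^{12}\ge q^{\ell/100-91}.
\end{equation}
We may assume that $\tau\le q^\ell$. Put
\[
w=q^{90},\quad N=B=w^6,\quad d=k^2,\quad \varepsilon=\tau^{-5}q^{-q},
\]
so that $\ln(\tau/\varepsilon)\le7q\ln q$. All asymptotic notation refers to $q\to\infty$ and is uniform in the other data. We identify $k\times k$ matrices with vectors in $\R^d$, and write $U^{\otimes2}$ for the $d\times d$ outer product of such a vector with itself. For positive definite $K$ and $\zeta\in\mathbb C^d$, let $\|\zeta\|_K=(\zeta^*K^{-1}\zeta)^{1/2}$.

\subsection{Removing exceptional weights}

Fix the shape formed by a root and $N$ brooms. It has at most $2N^2$ \emph{positions}. A \emph{labeling} $X$ is any map from the positions to $\mathbf n$. An injective labeling determines a broom tree $T(X)$, in which the unused agents are children of the root.

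In a broom tree $T$, every row of $M(T)$ has support disjoint from that of some other row, namely a row belonging to a leaf of another broom. Since $\coe(M(T))\le\tau$, it follows that
\begin{equation}\label{eq:size}
\|P_u(T)\|\le3\tau,\qquad\|Q_u(T)\|\le2\tau.
\end{equation}
Let $P(X,p)$ and $Q(X,p)$ be these blocks for the agent at position $p$ in $T(X)$, with each entry rounded toward zero to a multiple of $\varepsilon$. Set both to zero if $X$ is not injective. The rounded blocks also satisfy~\eqref{eq:size}.

For $u\in\mathbf n$ and $1\le t\le\ell$, let $\Omega_{u,t}$ be the set of pairs $(X,p)$ such that $p$ is a handle position of depth $t$ and $X(p)=u$. The next lemma adapts the outlier removal argument of~\cite{DV}.

\begin{lemma}\label{lem:regular}
Some of these pairs can be designated \emph{regular} so that, with
\[
\Sigma_{u,t}=\varepsilon^2I+\frac1{|\Omega_{u,t}|}\sum_{\text{regular }(X,p)\in\Omega_{u,t}}P(X,p)^{\otimes2},
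\]
the following hold.
\begin{enumerate}
\item Each regular $(X,p)\in\Omega_{u,t}$ has $\|P(X,p)\|^2_{\Sigma_{u,t}}\le q^5$.
\item If $X$ occurs in a regular pair, then at least $3N/4$ of its handles are regular, meaning that $(X,p)$ is regular at every position $p$ of the handle.
\item At least half of all labelings occur in regular pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with all pairs regular, and apply two rules for as long as possible, updating the matrices $\Sigma_{u,t}$ each time. The first rule removes a pair which violates 1). The second removes all pairs of a labeling which violates 2).

An application of the first rule in $\Omega_{u,t}$ multiplies $\det\Sigma_{u,t}$ by
\[
1-\|P(X,p)\|_{\Sigma_{u,t}}^2/|\Omega_{u,t}|\le\exp(-q^5/|\Omega_{u,t}|).
\]
The second rule cannot increase this determinant. The total decrease of its logarithm is at most $d\ln(1+9k\tau^2/\varepsilon^2)=O(q^3\ln q)$. So the first rule removes a fraction $O(q^{-2}\ln q)$ of each $\Omega_{u,t}$, and hence of all pairs. A labeling to which the second rule is applied has already lost more than a fraction $1/(4\ell)$ of its pairs to the first rule. The same is true of any other labeling which loses all its pairs. The fraction of labelings left without regular pairs is therefore $O(q^{-1}\ln q)$, which proves 3).
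\end{proof}

\subsection{A random family of trees}

There are again two sides, $0$ and $1$. Each has $w$ \emph{active} indices, which will carry trees, and $w$ \emph{dummy} indices, which serve only for comparison. A \emph{site} is a pair $a=(i,t)$ of an index and a depth $1\le t\le\ell$. It belongs to the side of $i$, and the $\ell$ sites with index $i$ form \emph{ladder} $i$.

Draw the following labels independently and uniformly from $\mathbf n$. Each site $a$ has a label $y_a$. Each active index $j$ has a label $r_j$ and, for every site $a=(i,t)$ on the opposite side, a \emph{chain} of $t-1$ labels. The label $r_j$ and the labels in these chains are the \emph{anchors} of $j$, and belong to the side of $j$.

For each active $j$, form a labeling $X_j$ as follows.
\begin{enumerate}
\item Put $r_j$ at the root. Choose distinct brooms uniformly at random: one called the \emph{main broom}, and one for each site on the opposite side.
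\item Put $y_{j,1},\dots,y_{j,\ell}$ on the main handle.
\item For each site $a=(i,t)$ on the opposite side, put the chain of $j$ for $a$, followed by $y_a$, in the first $t$ handle positions of the broom chosen for $a$.
\item Put all anchors of the opposite side, and the labels of all other ladders on the side of $j$, at distinct uniformly random leaves of the main broom. At most $2w^2q^2$ leaves are needed.
\item Give every other position a fresh independent uniform label.
\end{enumerate}
Each drawn label is used at most once in $X_j$. Hence $X_j$ is a uniformly random labeling, independent of the choices of brooms and leaves. Let $\kappa_j=1$ if the main handle is regular in $X_j$, and $\kappa_j=0$ otherwise. By Lemma~\ref{lem:regular},
\begin{equation}\label{eq:kept}
\Pr(\kappa_j=1)\ge3/8.
\end{equation}

Every site $a=(i,t)$ has a position $p$ in every $X_j$. Write $P_{ja}=P(X_j,p)$, $Q_{ja}=Q(X_j,p)$ and $\Sigma_a=\Sigma_{y_a,t}$. Independently of the above and of each other, let $g_j$ be standard Gaussian variables, and let $\Gamma_a$ be $k\times k$ matrices with independent centered Gaussian entries of variance $w\varepsilon^2$. For a site $a$ and an active index $i$, define
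\begin{gather*}
\lambda_j=\kappa_j(3/2+g_j/q),\\
H_a=\Gamma_a+\sum_{j\text{ active}}\lambda_jP_{ja},\qquad H_a^{(i)}=H_a-\lambda_iP_{ia}.
\end{gather*}

Let $\mathcal E$ be the event that all drawn labels are distinct, all $|g_j|\le q/2$, and all entries of the $\Gamma_a$ have modulus at most $q\sqrt w\,\varepsilon$. At most $4w^{13}$ labels are drawn and $n\ge w^{33}$, so $\mathcal E$ fails with probability at most $w^{-2}$. On $\mathcal E$, each $\lambda_j$ is zero or lies in $[1,2]$. Also on $\mathcal E$, for $0\le z\le q^6$, dropping $\Gamma_a$ and undoing the rounding changes the vector
\[
(H_a^{(i)}+zP_{ia})\xi-zQ_{ia}\tilde\xi
\]
by a vector of norm at most
\begin{equation}\label{eq:error}
w^2\varepsilon\max\{\|\xi\|,\|\tilde\xi\|\},
\end{equation}
since $k(q\sqrt w+4w+2q^6)\le w^2$.

\subsection{Decoupling a ladder}

Fix a set $A$ of sites of one ladder. Call a position of $X_j$ \emph{visible} if it is the root, lies on the main handle, holds a site of $A$, or holds part of the chain of $j$ for a site of $A$. Let $X_j^*$ be obtained by giving all other positions fresh independent uniform labels.

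The \emph{record} $R_j$ consists of $\kappa_j$, the blocks $P_{ja},Q_{ja}$ for $a\in A$ and, if $j$ is opposite to $A$, the list of those $a\in A$ whose positions form regular pairs with $X_j$. Let $R_j^*$ be the record computed from $X_j^*$ with the same positions.

\begin{lemma}\label{lem:decouple}
The joint law of $(y_a)_{a\in A}$ and all records $R_j$ is within total variation distance $q^4w^{-3/2}$ of the joint law of $(y_a)_{a\in A}$ and all records $R_j^*$.
\end{lemma}

\begin{proof}
We use standard properties of entropy $\mathsf H$ and mutual information $\mathsf I$~\cite{CT}, in an argument of Shearer type. Counting the possible records gives
\[
\mathsf H(R_j)\le(\ell+1)\ln2+2\ell d\ln(7\tau/\varepsilon)\le q^5/4.
\]

Let $V_j$ specify the visible positions, their roles and their labels. Let $\Xi_j$ list, in a fixed order, the other anchor and site labels placed in $X_j$, and let $\sigma$ list their positions. Condition on $V_j$. The labels $X_j(p)$ at the nonvisible positions are independent and uniform, are independent of $\sigma$, and determine $R_j$. Each such position belongs to $\sigma$ with probability at most
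\[
\delta=4w^2q^2/N=4q^2w^{-4}.
\]
Order the nonvisible positions, and let $I_p$ be the mutual information between $R_j$ and $X_j(p)$ given the labels at all earlier positions. Because the labels are independent, conditioning on only some of the earlier labels cannot increase this quantity. By the chain rule, the information between $R_j$ and the labels at a fixed set of positions is at most the sum of $I_p$ over that set. Moreover, $\sum_pI_p$ is the entropy of $R_j$ under the present conditioning. Averaging over $\sigma$, which is independent of $R_j$, and then over $V_j$, gives
\[
\mathsf I(R_j;\Xi_j\mid V_j)\le\mathsf I(R_j;\Xi_j,\sigma\mid V_j)\le\delta\,\mathsf H(R_j)\le q^7w^{-4}.
\]

Now let $\Pi$ consist of all anchor and site labels and all $V_j$. Given $\Pi$, the records $R_j$ are independent, and the law of $R_j$ is its law given $(V_j,\Xi_j)$. The records $R_j^*$ are also independent given $\Pi$, and the law of $R_j^*$ is that of $R_j$ given $V_j$. The relative entropy of $(\Pi,(R_j))$ with respect to $(\Pi,(R_j^*))$ is therefore
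\[
\sum_j\mathsf I(R_j;\Xi_j\mid V_j)\le2q^7w^{-3}.
\]
Pinsker's inequality completes the proof.
\end{proof}

The error in Lemma~\ref{lem:decouple} remains $o(1)$ after summing over all $4w\ell$ sites or all $4w$ ladders. We use this in two ways.

\begin{lemma}\label{lem:two}
With probability $1-o(1)$, both of the following hold. For every site $a$,
\begin{equation}\label{eq:cov}
w\varepsilon^2I+\sum_{j\text{ active, opposite to }a}\kappa_jP_{ja}^{\otimes2}\succeq\frac w2\Sigma_a.
\end{equation}
For every active $i$, every $z\in[1,q^6]$ and all $\xi_1,\dots,\xi_\ell\in\R^k$,
\begin{multline}\label{eq:open}
z\max_t\|\xi_t\|\\
\le8\tau^2\max_{a=(i,t)}\big\|(H_a^{(i)}+zP_{ia})\xi_t-zQ_{ia}\xi_{t-1}\big\|,
\end{multline}
where $\xi_0=0$.
\end{lemma}

\begin{proof}
For~\eqref{eq:cov}, take $A=\{a\}$, where $a=(i,t)$. Compute all quantities from the $X_j^*$, and condition on $y_a$. The $w$ records on the opposite side are then independent and identically distributed. For each such $j$, the pair formed by $X_j^*$ and the position of $a$ is uniform on $\Omega_{y_a,t}$, and the main broom is uniform among the other $N-1$ brooms. Let $\chi_j$ indicate that this pair is regular. Given any regular pair, $\kappa_j=1$ with probability at least $(3N/4-1)/(N-1)\ge2/3$. Hence the matrices
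\[
\Sigma_a^{-1/2}\big(\varepsilon^2I+\kappa_j\chi_jP_{ja}^{\otimes2}\big)\Sigma_a^{-1/2}
\]
have mean at least $\frac23I$. Their entries have modulus at most $2q^5$ by Lemma~\ref{lem:regular}. By Hoeffding's inequality, all entries of their average are within $1/(6d)$ of their means, except with probability at most $2d^2\exp(-w/(288q^{14}))$. The average is then at least $\frac12I$, which implies~\eqref{eq:cov}. Lemma~\ref{lem:decouple} and a union bound give the first claim.

For~\eqref{eq:open}, let $A$ be ladder $i$. The assertion depends only on the records and the Gaussian variables. By Lemma~\ref{lem:decouple} and a union bound, it suffices to prove it for the labelings $X_j^*$ on their version of the event $\mathcal E$.

Let $C$ consist of the labels at the visible positions of all the $X_j^*$. A member of $C$ outside ladder $i$ occurs in exactly one $X_j^*$. In $T(X_j^*)$ it is the root, or its parent is a member of $C$ outside ladder $i$. In the other trees it is a child of the root. The parent of $y_{i,t}$ is also a member of $C$ outside ladder $i$, except in $T(X_i^*)$ when $t>1$, where it is $y_{i,t-1}$. Thus $C$ is closed, and no member of $C$ outside ladder $i$ reads that ladder.

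Apply Lemma~\ref{lem:mix} with coefficient $z$ for tree $i$ and $\lambda_j$ for the others. Let $x$ equal $\xi_t$ at $y_{i,t}$ and zero on the rest of $C$, and put $m=\max_t\|\xi_t\|$. Then $|x|_\infty\ge m/2$, and $Lx$ vanishes off the ladder. If $r$ denotes the maximum on the right of~\eqref{eq:open}, then~\eqref{eq:mix} and~\eqref{eq:error} give
\[
zm/2\le2\tau^2(r+w^2\varepsilon m).
\]
Since $2\tau^2w^2\varepsilon\le1/4\le z/4$, this proves~\eqref{eq:open}.
\end{proof}

\subsection{Avoiding cancellation}

Even when~\eqref{eq:cov} holds, the sum $H_a^{(i)}$ may be nearly singular. The Gaussian coefficients make this unlikely. The next lemma is in the spirit of Kane's anticoncentration inequality~\cite{Kane}.

\begin{lemma}\label{lem:anti}
Let $H$ be a Gaussian random real $k\times k$ matrix with arbitrary mean and nonsingular covariance $K\in\R^{d\times d}$. For $r>0$, the probability that $\det(H+\zeta)=0$ for some complex $\zeta$ with $\|\zeta\|_K\le r$ is at most $16k^4r$.
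\end{lemma}

\begin{proof}
After an affine change of variables, we have a nonzero real polynomial $f$ of degree at most $k$ and a standard Gaussian vector $g\in\R^d$. The event in question is that $f(g+\zeta)=0$ for some complex $\zeta$ with $\|\zeta\|_2\le r$. We shall twice use the fact that a standard Gaussian variable is within $\eta$ of a given complex number with probability at most $\eta$.

Fix $g$ in this event with $f(g)\ne0$. Write $f(g+x)/f(g)=1+\sum_{m=1}^kf_m(x)$, with $f_m$ homogeneous of degree $m$. For some $m$, $|f_m(\zeta)|\ge2^{-m}$. The trigonometric polynomial $f_m(\operatorname{Re}(e^{\mathrm i\theta}\zeta))$ has $m$th Fourier coefficient $2^{-m}f_m(\zeta)$. Hence there is a real unit vector $e$ with $|f_m(e)|\ge(4r)^{-m}$.

Let $v$ be an independent standard Gaussian vector. As a polynomial in the component of $v$ along $e$, $f_m(v)$ has degree $m$ and leading coefficient $f_m(e)$. With probability at least $1/2$, this component is farther than $1/(2k)$ from every root, and then $|f_m(v)|>(8kr)^{-m}$. In that case the polynomial $z\mapsto f(g+zv)/f(g)$ has a root of modulus at most $8k^2r$. Otherwise its $m$th coefficient would have modulus at most $\binom km(8k^2r)^{-m}\le(8kr)^{-m}$.

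On the other hand, condition on $v$ and on the component of $g$ orthogonal to $v$. Almost surely $f$ has at most $k$ zeros on the resulting complex line. So such a root occurs with probability at most $8k^3r\|v\|_2$. Since $\mathbb E\|v\|_2\le\sqrt d=k$, the lemma follows.
\end{proof}

Divide the depths $1,\dots,\ell$ into $100$ consecutive intervals of equal length. This divides each ladder into $100$ \emph{segments}. For an active index $i$ and a site $a$ on its side, call $a$ \emph{$i$-bad} if
\[
\det(H_a^{(i)}+zU)=0
\]
for some complex $z$ with $|z|\le q^9$ and some real $U$ with $\|U\|^2_{\Sigma_a}\le q^5$. Lemma~\ref{lem:anti} is too weak for a direct union bound over all ladders, which is why the dummy ladders are needed.

\begin{lemma}\label{lem:segment}
With probability $1-o(1)$, every active ladder $i$ has a segment with no $i$-bad site.
\end{lemma}

\begin{proof}
We first show that, with probability $1-o(1)$,
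\begin{equation}\label{eq:few}
\begin{gathered}
\text{for every active $i$, at most $w/q$}\\
\text{dummy sites on its side are $i$-bad.}
\end{gathered}
\end{equation}
Condition on labelings and placements satisfying~\eqref{eq:cov}. If $a$ is on the side of $i$, then $H_a^{(i)}$ is Gaussian with covariance $K\succeq w\Sigma_a/(2q^2)$. The matrices $zU$ in the definition of badness satisfy
\[
\|zU\|_K\le q^9\cdot q^{5/2}\cdot q\sqrt{2/w}\le q^{-32}.
\]
By Lemma~\ref{lem:anti}, $a$ is $i$-bad with probability at most $16q^{-28}$. There are at most $wq$ dummy sites on each side, so any one index $i$ violates~\eqref{eq:few} with probability at most $16q^{-26}$.

For a dummy site $a$ put
\[
K_a=w\varepsilon^2I+\sum_{j\text{ active}}\kappa_jP_{ja}^{\otimes2}.
\]
Call $(i,a)$ \emph{heavy} if $\kappa_i\|P_{ia}\|_{K_a}^2>q^{-20}$. Taking a trace gives $\sum_i\kappa_i\|P_{ia}\|_{K_a}^2\le d\le q^2$, so there are at most $2wq^{23}$ heavy pairs. At most $4q^{24}$ indices belong to more than $w/(2q)$ heavy pairs. By a union bound, these indices all satisfy~\eqref{eq:few} with probability $1-O(q^{-2})$.

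Let $K_a'$ be the covariance of $H_a$. It is at least $K_a/q^2$, and hence at least $w\Sigma_a/(2q^2)$. If $(i,a)$ is not heavy, $|\lambda_i|\le2$, and $a$ is $i$-bad, then $\det(H_a+\zeta)=0$ for some $\zeta=zU-\lambda_iP_{ia}$ with
\[
\|\zeta\|_{K_a'}\le q^{-32}+2q^{-9}\le3q^{-9}.
\]
The existence of a zero within this distance of $H_a$ is an event which does not refer to $i$. It has probability at most $48q^{-5}$ by Lemma~\ref{lem:anti}. With probability $1-O(q^{-3})$ it occurs at no more than $w/(2q)$ dummy sites. On $\mathcal E$, all the remaining indices then satisfy~\eqref{eq:few}. This proves the claim.

Now remove the conditioning and fix an active $i$. Consider ladder $i$ and the $w$ dummy ladders on its side. Whether a site $a$ of these ladders is $i$-bad depends only on $y_a$, $\Gamma_a$, and the labelings, placements and variables $g_j$ with $j\ne i$. The construction of these data treats the $w+1$ sites of any one depth alike. Hence the joint law of the indicators of $i$-badness is unchanged when the $w+1$ segments in each depth interval are permuted, separately for the $100$ intervals.

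Call a segment bad if it contains an $i$-bad site. Under~\eqref{eq:few}, each interval has at most $w/q+1$ bad segments. Averaging over independent uniform permutations shows that the probability that these bounds hold and all segments of ladder $i$ are bad is at most
\[
\left(\frac{w/q+1}{w+1}\right)^{100}\le(2/q)^{100}.
\]
A union bound over the $2q^{90}$ active indices completes the proof.
\end{proof}

\subsection{An approximate equilibrium}

\textit{Proof of Theorem~\ref{thm:memory}:}
By~\eqref{eq:kept} and Lemmas~\ref{lem:two} and~\ref{lem:segment}, there is an outcome in $\mathcal E$ for which the conclusions of both lemmas hold and some $\kappa_j$ equals one. Fix this outcome.

Let $i$ be an active index with $\kappa_i=1$. For $a=(i,t)$ put
\[
D_t(z)=H_a^{(i)}+zP_{ia},\qquad F_t(z)=zD_t(z)^{-1}Q_{ia}.
\]
For $z\in[1,q^6]$, inequality~\eqref{eq:open} shows that a block triangular matrix with diagonal blocks $D_t(z)$ is injective. So these blocks are invertible. Given $t_0$ and $e\in\R^k$, apply~\eqref{eq:open} with $\xi_t=0$ for $t<t_0$ and $\xi_t=F_t(z)\cdots F_{t_0}(z)e$ for $t\ge t_0$. Only the term $t=t_0$ on the right is nonzero, and~\eqref{eq:size} gives
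\begin{equation}\label{eq:gain}
\|F_t(z)\cdots F_{t_0}(z)\|\le\Theta:=16\tau^3,\qquad z\in[1,q^6].
\end{equation}

Take a segment of ladder $i$ with no $i$-bad site. Let $\Phi(z)$ be the ordered product of the $F_t(z)$ over this segment, and let $\phi(z)$ be the product of $\det D_t(z)/\det D_t(0)$ over it. Since $\kappa_i=1$, Lemma~\ref{lem:regular} allows $U=P_{ia}$ in the definition of badness. Thus $\phi$ is well defined and has no zero in $|z|\le q^9$. It has degree at most $q^2$, and $\phi(0)=1$. Factoring it gives
\[
1/2\le|\phi(z)|\le2,\qquad|z|\le q^6.
\]
By the adjugate formula, $\Psi=\phi\Phi$ is a real matrix polynomial of degree at most $q^2$ which is divisible by $z^{\ell/100}$. Its norm is at most $2\Theta$ on $[1,q^6]$.

We use Markov's polynomial inequality: if a real polynomial of degree at most $m$ is bounded by one on an interval of length $l$, its derivative is bounded there by $2m^2/l$~\cite{BE}. Applied repeatedly to linear functionals of $\Psi$, it bounds the norm of the $j$th derivative of $\Psi$ at $1$ by $2\Theta(2q^4/(q^6-1))^j$. Taylor's formula then gives, for complex $|z|\le2q$,
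\[
\|\Psi(z)\|\le2\Theta\exp\left(\frac{2q^4(2q+1)}{q^6-1}\right)\le4\Theta.
\]
The maximum principle, applied to $\Psi(z)/z^{\ell/100}$ on this disc, yields $\|\Psi(z)\|\le4\Theta q^{-\ell/100}$ for $|z|\le2$. In particular, $\|\Phi(\lambda_i)\|\le8\Theta q^{-\ell/100}$.

Set $\xi_{i,0}=\one$ and $\xi_{i,t}=F_t(\lambda_i)\xi_{i,t-1}$. Then $\|\xi_{i,t}\|\le\Theta$ by~\eqref{eq:gain}. Using~\eqref{eq:gain} before and after the chosen segment also gives
\begin{equation}\label{eq:end}
\|\xi_{i,\ell}\|\le\gamma:=8\Theta^3q^{-\ell/100}.
\end{equation}
For dummy indices, and for active indices with $\kappa_i=0$, set $\xi_{i,t}=0$ for $1\le t\le\ell$.

Let $C$ be the set of all anchors and site labels. It is closed for the trees $T(X_j)$. Define $x_u=s\one$ for each anchor $u$ on side $s$, and
\[
x_{y_{i,t}}=(1-s)\one+(2s-1)\xi_{i,t}
\]
for each site $(i,t)$ on side $s$. Then $|x|_\infty\ge1/2$. Form $L$ with the coefficients $\lambda_j$, whose sum is at least one. We estimate $Lx$ using~\eqref{eq:PQ}.

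Consider first an anchor on side $s$. In a tree of side $s$, it is the root or its parent is an anchor of the same side, so this tree contributes zero. In a tree $j$ of the opposite side, its parent is $y_{j,\ell}$, whose state differs from $s\one$ by $\pm\xi_{j,\ell}$. By~\eqref{eq:size} and~\eqref{eq:end}, the total has norm at most $4w\tau\gamma$.

Consider next a site $(i,t)$ on side $s$. Subtract $(1-s)\one$ from all states and multiply by $2s-1$, which does not affect $\|Lx\|$. The state of the site becomes $\xi_{i,t}$. The state of its parent becomes zero in the trees of the opposite side, and $\xi_{j,\ell}$ in a tree $j\ne i$ of its own side. The terms involving these $\xi_{j,\ell}$ again total at most $4w\tau\gamma$. If $i$ is active and $\kappa_i=1$, the parent in tree $i$ has state $\xi_{i,t-1}$. The remaining terms then equal
\[
D_t(\lambda_i)\xi_{i,t}-\lambda_iQ_{ia}\xi_{i,t-1}=0,\qquad a=(i,t),
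\]
up to an error of at most $w^2\varepsilon\Theta$, by~\eqref{eq:error}. For all other $i$ the remaining terms vanish.

Lemma~\ref{lem:mix} now gives
\begin{align*}
\tfrac12&\le2\tau^2(w^2\varepsilon\Theta+4w\tau\gamma)\\
&=32w^2q^{-q}+2^{18}w\tau^{12}q^{-\ell/100}.
\end{align*}
Since $w=q^{90}$, this proves~\eqref{eq:goal} for large $q$.

Finally, take $c=10^{-7}$, $h_0=20000$, $q=\lfloor n^{1/3000}\rfloor$ and $\ell=100\lfloor(h-1)/100\rfloor$. For large $n$ the hypotheses of the theorem imply~\eqref{eq:range}, and $\ell/100-91\ge h/200$. Hence $\tau\ge q^{h/2400}\ge n^{ch}$. The last claim follows by taking $h=\lfloor n^c\rfloor$ and enlarging $n_0$.
\hspace*{\fill}~\QED

\section{Scope of the lower bounds}\label{sec:scope}

The linearization argument of~\cite{OT2} carries both theorems over to differentiable update rules.

\begin{corollary}\label{cor:smooth}
For each admissible graph $G$, let $f_G:\R^{nk}\to\R^{nk}$ be differentiable at zero and fix every multiple of $\one$. Suppose that block $u$ of $f_G$ depends only on the states of $u$ and of the agents it reads in $G$. If every trajectory of $x(t)=f_{G_t}(x(t-1))$ satisfies
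\[
|x(t)|_\infty\le\tau e^{-t/\tau}|x(0)|_\infty
\]
for some fixed $\tau\ge1$, then there is a protocol of order $k$ on the same graphs with convergence time at most $\tau$. In particular, on $\G(n)$ one has $\tau\ge2^{n/6}/(24n)$ if $k=1$, and $\tau\ge\exp(n^c)$ if $k\le n^c$ and $n\ge n_0$.
\end{corollary}

\begin{proof}
The Jacobians of the $f_G$ at zero have row sums one and the required zero blocks. Fix a finite sequence of graphs, apply the hypothesis to $x(0)=\eta x$, divide by $\eta$, and let $\eta\downarrow0$. The chain rule gives~\eqref{eq:tau} for the Jacobians. Now use~\eqref{eq:rhotau} and Theorems~\ref{thm:scalar} and~\ref{thm:memory}.
\end{proof}

There is no such obstruction for strongly connected graphs. Each has a strongly connected spanning subgraph with at most $2n-2$ arcs. Choose a directed cycle through each of these arcs, and average the permutation matrices of the cycles together with the identity. The result is doubly stochastic, has a positive diagonal and a strongly connected graph, and its positive entries are at least $1/(2n)$. By~\cite{NOOT}, a matrix of this kind whose positive entries are at least $\eta$ reduces the sample variance by a factor $1-\Omega(\eta/n^2)$. Hence one state per agent gives $\tau=O(n^3)$ on the strongly connected graphs.

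Some bound on the order in Theorem~\ref{thm:memory} is also necessary, since each agent can devote one state to each possible root.

\begin{proposition}\label{prop:n}
There is a protocol of order $n$ on $\G(n)$, consisting of stochastic matrices, with $\tau=O(n^3\log n)$.
\end{proposition}

\begin{proof}
Index the states by pairs $(u,i)\in\mathbf n^2$, where $u$ is the agent. For each graph $G$ choose a spanning tree. Let $r$ be its root, and let $s_u$ be the number of vertices in the subtree at $u$, including $u$. Let $A(G)$ move each state $(u,r)$ with $u\ne r$ a fraction $s_u/n$ of the way to state $r$ of the parent of $u$, and leave all other states unchanged. Let $E$ replace every state of an agent by the average of that agent's states. Put
\[
m=\lceil n\ln(2n)\rceil,\quad W=nm,\quad \eta=1/(2W),
\]
and define $M(G)=(1-\eta)A(G)+\eta E$.

In the submatrix of $A(G)$ indexed by the states $(u,r)$ with $u\ne r$, the column of $(v,r)$ sums to
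\[
1-\frac{s_v}n+\frac{s_v-1}n=1-\frac1n.
\]
Interpret products as random walks, as in Proposition~\ref{prop:upper}. A walker who starts at any $(u,r)$ and follows at least $m$ matrices $A(G)$ with root $r$ is absorbed at $(r,r)$ with probability at least $1-n(1-1/n)^m\ge1/2$. Matrices $A(G)$ with other roots do not move this walker.

Consider now $2W$ steps of the walk defined by $M$. Some $r$ is the chosen root in at least $m$ of the last $W$ steps. With probability
\[
W\eta(1-\eta)^{2W-1}/n\ge1/(2en),
\]
the walker uses $E$ exactly once, does so in the first $W$ steps, and thereby acquires second coordinate $r$. So every entry in column $(r,r)$ of the product is at least $1/(4en)$. Thus $c_{2W}\le1-1/(4en)$, and $\tau\le8enW$.
\end{proof}

\section{CONCLUSIONS}

Exponentially slow consensus on switching rooted graphs cannot be cured by a better assignment of scalar weights to graphs, or by a better seminorm. This holds even if the weights can be negative and every agent knows the whole current graph. Among time-invariant linear protocols which converge from every initial state, polynomial convergence time requires more than $n^c$ states per agent, and $n$ states suffice.

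The constant $c$ obtained here is very small, and the true exponent of the memory requirement remains open. It is also open whether the bound $\exp(n^c)$ can be raised to $2^{\Omega(n)}$ for each fixed order $k\ge2$, and whether it then holds for $1/(1-\rho)$ with no restriction on overshoot. Weights which depend on a global clock are not covered by our results.

\begin{thebibliography}{99}

\bibitem{AKL} C. Avin, M. Kouck\'y, and Z. Lotker, ``How to explore a fast-changing world (cover time of a simple random walk on evolving graphs),'' in \emph{Proc. ICALP}, 2008.

\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{CMA1} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: A graphical approach,'' \emph{SIAM J. Control Optim.}, vol. 47, no. 2, pp. 575--600, 2008.

\bibitem{CMA2} M. Cao, A. S. Morse, and B. D. O. Anderson, ``Reaching a consensus in a dynamically changing environment: Convergence rates, measurement delays, and asynchronous events,'' \emph{SIAM J. Control Optim.}, vol. 47, no. 2, pp. 601--623, 2008.

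\bibitem{CFN1} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Approximate consensus in highly dynamic networks: The role of averaging algorithms,'' arXiv:1408.0620, 2014.

\bibitem{CFN2} B. Charron-Bost, M. F\"ugger, and T. Nowak, ``Amortized averaging algorithms for approximate consensus,'' arXiv:1512.04222, 2015.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{DV} J. Dunagan and S. Vempala, ``Optimal outlier removal in high-dimensional spaces,'' \emph{J. Comput. Syst. Sci.}, vol. 68, no. 2, pp. 335--373, 2004.

\bibitem{Kane} D. M. Kane, ``A small PRG for polynomial threshold functions of Gaussians,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, pp. 2506--2517, 2009.

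\bibitem{OLMA} R. Ofir, J. Liu, A. S. Morse, and B. D. O. Anderson, ``Consensus seminorms and their applications,'' in \emph{Proc. 64th IEEE Conf. Decision and Control}, 2025, pp. 643--648; arXiv:2505.04580.

\bibitem{OM} R. Ofir and A. S. Morse, ``On determining the convergence rate of an infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.

\bibitem{OT1} A. Olshevsky and J. N. Tsitsiklis, ``Degree fluctuations and the convergence time of consensus algorithms,'' arXiv:1104.0454, 2011.

\bibitem{OT2} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941, 2010.

\bibitem{Sen} E. Seneta, ``Sensitivity of finite Markov chains under perturbation,'' \emph{Statist. Probab. Lett.}, vol. 17, no. 2, pp. 163--168, 1993.

\bibitem{XB} L. Xiao and S. Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems Control Lett.}, vol. 53, pp. 65--78, 2004.

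\end{thebibliography}

\end{document}
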